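# How rare can an atom be? A sharp threshold for alternating minimisation in dictionary learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruetz and Schnass showed that the Method of Optimal Directions (MOD) and Online Dictionary Learning (ODL), combined with thresholding, converge locally even if the atoms occur with unequal probabilities. We determine how small the least probability $\underline\pi$ can be in the worst case, and which accuracy can be attained. We consider noiseless signals, fresh batches, and dictionaries of $K$ atoms with coherence at most $\mu$ and squared weighted operator norm at most $\lambda$, where $\mu$ and $\lambda$ lie between $K^{-1/10}$ and a small multiple of $1/\log K$. The answer is an explicit exponent $\Lambda(\mu,\lambda)$, sharp up to a factor arbitrarily close to one. For $\underline\pi$ above $e^{-\Lambda}$, both algorithms converge locally to accuracy $e^{-\Lambda}/\underline\pi$. For $\underline\pi$ below $e^{-\Lambda}$, one iteration on a large batch can erase the rarest atom, even when started at the generating dictionary. If $\log(1/\underline\pi)$ is a fixed fraction of $\Lambda$, the accuracy bound is sharp for batches larger than $e^{\Lambda}$, while suitable smaller batches are far more accurate. A second example, with flat coefficients and an exponent larger by a constant factor, shows that the loss of an atom can be permanent.

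**Keywords:** dictionary learning; MOD; ODL; thresholding; non-uniform support distribution; rejective sampling; lower bound; large deviations

## 1 Introduction

Dictionary learning seeks to write training signals $Y=(y_1,\dots,y_N)$ as $Y\approx\Phi X$, where the $K$ columns of $\Phi$, the atoms, have unit norm and each column of $X$ has $S$ non-zero entries. Popular methods such as MOD [6], K-SVD [2] and ODL [8] alternate between estimating the coefficients and updating the dictionary. We study the versions of MOD and ODL analysed by Ruetz and Schnass [14].

> **Algorithm 1: one iteration of MOD or ODL.** The input is $\Psi,Y,S,\kappa$.
>
> 1. For each $n$, let $\hat I_n$ index the $S$ largest values $|\langle\psi_k,y_n\rangle|$, with ties broken arbitrarily.
> 2. Let $\hat x_n$ equal $\Psi_{\hat I_n}^\dagger y_n$ on $\hat I_n$ and zero elsewhere. If $\|\hat x_n\|\ge\kappa\|y_n\|$, replace it by zero (the cut-off).
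> 3. Form $Y\hat X^\dagger$ (MOD) or $Y\hat X^*-\Psi\hat X\hat X^*+\Psi\operatorname{diag}(\hat X\hat X^*)$ (ODL).
> 4. Normalise the columns to get the output $\hat\Psi$.

The distinctive feature of [14] is that atom $k$ may occur with its own probability $\pi_k$. Let $\underline\pi=\min_k\pi_k$ and $D_{\sqrt\pi}=\operatorname{diag}(\sqrt{\pi_k})$. For a target accuracy $\delta_\star$, the local result in [14] assumes
$$\mu(\Phi)\lesssim 1/L,\qquad \|\Phi D_{\sqrt\pi}\|^2\lesssim 1/L,\qquad L=\log\frac{K}{\underline\pi\delta_\star},\tag{1}$$
where $\mu(\Phi)$ is the coherence. It then guarantees convergence from a distance of order $1/L$, using about $S^4\underline\pi^{-3}\delta_\star^{-2}\log K$ signals per iteration.

Thus a single rare atom tightens the requirements on the whole dictionary, even with unlimited data. One might hope that rarity only costs samples, so that $L$ could be replaced by $\log K$ in (1). We show that this is false, and we find the exact exponent at which the algorithms break down.

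Earlier analyses of thresholding-based learning give upper bounds on a limiting error [3, 15, 14]. Under stronger assumptions, a more elaborate coefficient step removes such an error [11]. Upper bounds on the failure probability of thresholding appear in [16, 12]. We know of no matching lower bound for Algorithm 1. Missing atoms have been studied when the cause is a poor initialisation [9] or an undersized dictionary [10]. In our examples the size, the sparsity level and the initialisation can all be exactly right.

**Our contribution.** For flat coefficients, meaning non-zero entries $\pm1$, the critical exponent is
$$\Lambda(\mu,\lambda)=\frac1{2\mu}\left(\operatorname{arsinh}\frac\mu\lambda-\frac{\sqrt{\lambda^2+\mu^2}-\lambda}{\mu}\right),\tag{2}$$
where $\mu$ and $\lambda$ bound the two quantities in (1). Section 3 defines it for all bounded coefficient distributions that stay away from zero.

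For all $K^{-1/10}\le\mu,\lambda\le\theta/\log K$, with $\theta$ small, we construct a basis on which both algorithms lose an atom whose probability is below $e^{-\Lambda}$ on the exponential scale. We also prove a matching convergence theorem for all dictionaries. The two results identify $e^\Lambda$ as the batch size beyond which more data can make the output worse. Finally, for flat coefficients and somewhat rarer atoms, we construct an overcomplete dictionary where the lost atom is trapped in a wrong position.

**Organisation.** Sections 2 and 3 introduce the notation, the signal model and the exponent. Section 4 states, discusses and proves the three theorems, and Section 5 lists open questions. The four main lemmas are in Appendix A and the technical tools in Appendix B.

## 2 Notation and setting

We write $\|\cdot\|$ for the Euclidean and the operator norm, $A^*$ for the transpose, and $A_I$ for the columns of $A$ indexed by $I$. We set $\operatorname{off}A=A-\operatorname{diag}A$ and $\mathbb I_{k^c}=\mathbb I-e_ke_k^*$. The diagonal matrix with diagonal $v$ is $D_v$, and the coherence is $\mu(\Phi)=\max_{j\ne k}|\langle\phi_j,\phi_k\rangle|$.

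The generating dictionary is $\Phi$. The input $\Psi$ is independent of the current batch, and $Z=\Psi-\Phi$. As in [14], we use the distance
$$\delta=\delta(\Psi,\Phi)=\max\big\{\|ZD_{\sqrt\pi}\|,\ \max_k\|Ze_k\|\big\}.$$

Let $\operatorname{avg}$ denote the average over the batch. With the residuals $r=y-\Psi\hat x$, define
$$G=\operatorname{avg}(r\hat x^*),\qquad B=\operatorname{avg}(\hat x\hat x^*).$$
If $B$ is invertible, the output is the normalised version of
$$\bar\Psi=\Psi+GB^{-1}\quad\text{(MOD)},\qquad \bar\Psi=\Psi+G(\operatorname{diag}B)^{-1}\quad\text{(ODL)}.\tag{3}$$

We fix $\kappa\ge\sqrt2$ and the coefficient distribution. Constants $C$ depend only on these and may change from line to line. By $\tilde O(t)$ we mean a quantity of norm at most $K^Ct$. In particular $x,y,\hat x,r$ are always $\tilde O(1)$. The cut-off has no effect when the smallest singular value of $\Psi_{\hat I}$ is at least $0.8$.

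## 3 Probabilistic model

We use the model of [14]. Algorithm 1 is invariant under scaling of the signals, so we may normalise the coefficients by their second moment.

**Definition 1 (Signal model).** Let $0<p_k\le1/6$ with $\sum_kp_k=S$. The support $I$ is drawn by *rejective sampling*: each index $k$ is included independently with probability $p_k$, conditioned on $|I|=S$. Put $\pi_k=\mathbb P(k\in I)$. The signal is $y=\Phi x$ with $x_k=c_k\sigma_k\mathbb 1_{k\in I}$. The $\sigma_k$ are uniform signs and the $c_k$ are copies of a random variable $c$, all independent of each other and of $I$. We assume $\mathbb Ec^2=1$, and that the support of $c$ has minimum $c_{\min}>0$ and maximum $c_{\max}<\infty$. The model is *$(\mu,\lambda)$-admissible* if
$$\mu(\Phi)\le\mu\qquad\text{and}\qquad\|\Phi D_{\sqrt\pi}\|^2\le\lambda.$$

Our examples use the simplest non-uniform case, the *model with one rare atom*. The atoms are indexed by $\{0\}\cup F$, where $|F|=K-1\ge6S$, and all $p_j$ with $j\in F$ are equal. By continuity in $p_0$, every value $\pi_0=\underline\pi\in(0,S/K]$ can be realised. For $j\in F$ we then have $S/K\le\pi_j\le S/(K-1)$. Given $0\notin I$, the support is a uniform $S$-subset of $F$.

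**Definition 2 (Critical exponent).** Put
$$g(s)=\mathbb E\cosh(sc)-1,\qquad \mathcal L(a,w)=\sup_{s\ge0}\,[as-wg(s)],\qquad \Lambda=\mathcal L\Big(\frac{c_{\min}}{2\mu},\frac{\lambda}{2\mu^2}\Big).$$

For $c\equiv1$ this gives (2). By Lemma 11(b), $\max\{\mu,\lambda\}\le\theta/\log K$ implies
$$K\le e^{C\theta\Lambda}.\tag{4}$$
For small $\theta$, powers of $K$ are therefore negligible on the scale $e^{\Lambda}$. Since $\lambda\ge\max_k\pi_k\ge1/K$, a small $\theta$ also forces $K$ to be large.

To see why $\Lambda$ appears, note that an atom is updated from the signals for which it is selected, whether or not it is present in them. An absent atom $k$ displaces a present atom $i$ when the remaining atoms contribute about $c_{\min}$ in a direction $\phi_k\pm\phi_i$. This contribution has variance at most about $2\lambda$ and weights of size at most $2\mu$. Under these constraints, its largest possible tail probability is about $e^{-\Lambda}$. The false selections then compete with the true ones, which have frequency $\pi_k$.

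## 4 Main results

We begin with the lower bound.

**Theorem 3 (Loss of accuracy and of rare atoms).** There is a constant $C_*$, and for every $\eta\in(0,1)$ there is $\theta>0$, such that the following holds. Let $K\ge2$ and
$$K^{-1/10}\le\mu,\lambda\le\theta/\log K.$$
Then there are a basis $\Phi$ of $\mathbb R^K$ and a sparsity level $S$ for which the model with one rare atom is $(\mu,\lambda)$-admissible for every $\underline\pi\le e^{-\eta\Lambda}$. For such $\underline\pi$ set
$$\delta_\flat=e^{-(1+\eta)\Lambda}/\underline\pi .$$
If $\delta(\Psi,\Phi)\le\min\{\delta_\flat,K^{-C_*}\}$, in particular if $\Psi=\Phi$, then except with probability $K^C\exp(-Ne^{-(1+\eta)\Lambda})$ the output of MOD or ODL satisfies:

(a) $\delta(\hat\Psi,\Phi)>\min\{\delta_\flat,1\}$;

(b) if $\underline\pi\le e^{-(1+\eta)\Lambda}$, then $|\langle\hat\psi_k,\phi_0\rangle|\le\eta$ for all $k$.

The next theorem shows that no admissible model has a worse exponent.

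**Theorem 4 (Convergence up to the threshold).** For every $\eta\in(0,1)$ there is $\theta>0$ such that the following holds. Assume that the model is $(\mu,\lambda)$-admissible with $\max\{\mu,\lambda\}\le\theta/\log K$. If $\delta(\Psi,\Phi)\le\theta\sqrt\mu$ and $0\le\delta_\star\le\theta\sqrt\mu$, then the output of MOD or ODL satisfies
$$\delta(\hat\Psi,\Phi)\le\tfrac12\delta(\Psi,\Phi)+\tfrac12\delta_\star,$$
except with probability
$$K^C\exp(-N\underline\pi/K^C)+e^{-(1-\eta)\Lambda}\min\Big\{N,\frac1{\underline\pi\delta_\star}\Big\}.\tag{5}$$

Theorem 3 prevents the iterates from staying near $\Phi$, but it does not exclude that an erased atom returns from time to time. Our second construction does.

**Theorem 5 (Permanent loss).** Let $c\equiv1$, let $S$ be sufficiently large, and let $R$ be an integer with $S^2\le R\le2^{\sqrt S}$. There are an overcomplete dictionary $\Phi$ with $K=RS+1$ atoms and a set $\mathcal T$ of dictionaries, containing a neighbourhood of $\Phi$, such that the following holds for every $\underline\pi\le(6R)^{-S}$. The model with one rare atom is $(\frac1{S-1},\frac3R)$-admissible. For every $\Psi\in\mathcal T$, except with probability $K^C\exp(-N(6R)^{-S})$, the output of MOD or ODL satisfies
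$$\hat\Psi\in\mathcal T\qquad\text{and}\qquad\max_k|\langle\hat\psi_k,\phi_0\rangle|\le2/S.$$

Before the proofs we discuss the consequences, taking $\eta<1/4$ and $\theta$ small.

**Convergence.** Iterating Theorem 4 on $T$ fresh batches gives an error of at most $2^{-T}+\delta_\star$, except with $T$ times the probability (5). Hence accuracy $2\delta_\star$ is reached with high probability if $\underline\pi\delta_\star\ge e^{-(1-2\eta)\Lambda}$ and $N$ is large enough.

**Rare atoms.** Let $\underline\pi\le e^{-(1+3\eta)\Lambda}$ in Theorem 3. Then no batch size is suitable. A batch with $N\le e^{(1+2\eta)\Lambda}$ is unlikely to contain the rare atom at all, and a larger batch erases it. Polynomial rarity can be enough. For $\mu=\lambda=\theta/\log K$, part (b) applies to $\underline\pi=K^{-1/(2\theta)}$, because $\Lambda\le1/(4\lambda)$. So $L$ cannot be replaced by $\log K$ in (1).

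**Attainable accuracy.** Let $e^{-(1-3\eta)\Lambda}\le\underline\pi\le e^{-\eta\Lambda}$ and $N\ge e^{(1+2\eta)\Lambda}$. On the basis of Theorem 3, whatever the initialisation, two consecutive iterates are unlikely to both lie within $\delta_\flat$ of $\Phi$. The best accuracy that large batches can maintain is therefore $e^{-(1\pm2\eta)\Lambda}/\underline\pi$ in the worst case.

In [14] the limit on accuracy is attributed to ill-conditioned supports. In our example it is caused by well-conditioned ones. Moreover, Lemma 7 shows that ill-conditioned supports cause no such limit if they are identified correctly.

**Number of signals.** For the same $\underline\pi$, take instead $N=\lfloor e^{(1-2\eta)\Lambda}\rfloor$ and $\delta_\star=0$. Except with probability $O(e^{-\eta\Lambda/2})$, the error halves in each of $\lfloor e^{\eta\Lambda/2}\rfloor$ iterations, so it becomes doubly exponentially small in $\Lambda$. The smaller batches do better because they rarely contain a signal on which thresholding fails.

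**Comparison to existing results.** For flat coefficients and with its stated constant $42$, Theorem 3 of [14] requires at least
$$\underline\pi^{3/2}\delta_\star\ge\exp\Big(-\min\Big\{\frac1{168\mu},\frac1{168^2\lambda}\Big\}\Big).$$
The sharp condition concerns $\underline\pi\delta_\star$. Its exponent is $\Lambda\sim1/(4\lambda)$ if $\mu/\lambda\to0$. If $\mu/\lambda\to\infty$ it is $\Lambda\sim\log(\mu/\lambda)/(2\mu)$, a gain by an unbounded factor.

For $\mu$ and $\lambda$ of order $1/L$, Theorem 4 also enlarges the radius from order $1/L$ to order $1/\sqrt L$. A radius of order $1/\sqrt{\log K}$ was known for the algorithm ITKsM with uniform supports [15]. Our batch size per iteration is linear in $1/\underline\pi$ and independent of $\delta_\star$, but we have not optimised its power of $K$.

### Proof of Theorem 4

Let $f$ be the fraction of signals with $\hat I\ne I$. By Lemma 6, $\mathbb Ef\le q:=4K^2e^{-(1-\eta/2)\Lambda}$. Apply Lemma 7 with $h=\kappa c_{\max}K$. Outside its exceptional event, the claim holds whenever $f\le\underline\pi\delta_\star/K^C$. This inequality fails with probability at most $Nq$ by the union bound, and at most $K^Cq/(\underline\pi\delta_\star)$ by Markov's inequality. Now (4) gives (5). ∎

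### Proof of Theorem 3

Put $\tau=\eta/300$. The exponents hidden in $\tilde O$ below depend on neither $\eta$ nor $C_*$. We first choose $C_*$ large compared with them, and then $\theta$ small. We use (4) throughout.

**The dictionary.** Let $F=\{1,\dots,K-1\}$ and
$$a=\frac{c_{\min}}{2\mu},\quad w=\frac\lambda{2\mu^2},\quad S=\lfloor\lambda^2(K-1)\rfloor,\quad p=\frac S{K-1},\quad M=\Big\lfloor\frac{(1-\tau)w}p\Big\rfloor .$$
Then $\lambda^2/2\le p\le\lambda^2$, $M\le K^{3/10}$ and $S\ge K^{4/5}/2$. Hence
$$(1-2\tau)w\le Mp\le(1-\tau)w,\qquad 2(M+1)^2\le S\le (K-1)/6.\tag{6}$$
Let $e_0,\dots,e_{K-1}$ be the standard basis and $J=\{2,\dots,M+1\}$. Define
$$\phi_j=\mu(e_0-e_1)+\sqrt{1-2\mu^2}\,e_j\quad(j\in J),\qquad\phi_j=e_j\quad(j\notin J).$$
This is a basis with coherence $\mu$. All $\pi_k$ are at most $p$, so
$$\|\Phi D_{\sqrt\pi}\|\le\sqrt p\,(1+\mu\sqrt{2M})\le\lambda+\sqrt{(1-\tau)\lambda}\le\sqrt\lambda .$$

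**Thresholding.** Write $\xi=\sum_{j\in J}x_j$ and $\ell=|I\cap J|$. Call a signal *regular* if $|\xi|\le3a/2$ and $\ell\le\tau/\mu^2$. For $j\in J$ we have
$$\langle\phi_j,y\rangle=(1-2\mu^2)x_j+\mu(x_0-x_1)+2\mu^2\xi.$$
So for a regular signal, up to errors $O(\mu)$,
$$\langle\psi_0,y\rangle=x_0+\mu\xi,\qquad\langle\psi_1,y\rangle=x_1-\mu\xi,\qquad\langle\psi_j,y\rangle=x_j\quad(j\ge2),$$
where $\mu|\xi|\le\frac34c_{\min}$.

Every present atom $j\ge2$ therefore outranks all absent atoms, and every absent atom $j\ge2$ is outranked by all present atoms. The only possible error is an exchange of atoms $0$ and $1$. Call a regular signal a *swap* if $0\notin I$, $1\in I$ and $\hat I=(I\setminus\{1\})\cup\{0\}$. A swap has $\ell\ge1$.

Consider the event
$$\mathcal E=\big\{0\notin I,\ \ c_{\min}\le x_1\le(1+\tau)c_{\min},\ \ (1+2\tau)a\le\xi\le(1+4\tau)a\big\}.$$
On $\mathcal E$ we have $\mu\xi\ge(\frac12+\tau)c_{\min}$ and $|x_1-\mu\xi|\le\frac12c_{\min}$. Thus every regular signal in $\mathcal E$ is a swap. By Lemma 9, irregular signals have probability at most $3e^{-3\Lambda/2}$, and swaps have probability at least
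$$q:=e^{-(1+\eta/4)\Lambda}.$$

**Coefficients.** For a regular signal, $\Phi_{\hat I}$ is within $2\mu^2+\sqrt{2\tau}\le0.1$ of a matrix with orthonormal columns. So the cut-off is inactive, and $\hat x,r$ are within $\tilde O(\delta)$ of the values obtained with $\Phi_{\hat I}$. If $\hat I=I$, this gives $\hat x=x+\tilde O(\delta)$ and $r=\tilde O(\delta)$.

For a swap, let $P$ project onto the orthogonal complement of $\{\phi_j:j\in I\setminus\{1\}\}$. It fixes $e_0+e_1$. By symmetry, $(\mathbb I-P)(e_0-e_1)$ is the projection of $e_0-e_1$ onto $\sum_{j\in I\cap J}\phi_j$. Hence $\|P(e_0-e_1)\|^2=2\omega$, where $\omega=(1-2\mu^2)/(1-2\mu^2+2\ell\mu^2)$. It follows that
$$\|Pe_0\|^2=\|Pe_1\|^2=\frac{1+\omega}2,\qquad\langle Pe_0,Pe_1\rangle=\frac{1-\omega}2.$$
Fitting $Py=x_1Pe_1$ by a multiple of $Pe_0$ gives
$$\hat x_0=x_1\rho+\tilde O(\delta),\qquad\langle r,e_1\rangle=x_1(1-\rho)+\tilde O(\delta),\tag{7}$$
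where
$$\rho=\frac{1-\omega}{1+\omega}=\frac{\ell\mu^2}{1+(\ell-2)\mu^2}\in[\mu^2,2\tau].$$
In particular, every swap satisfies
$$\hat x_0\langle r,e_1\rangle\ge\tfrac12x_1^2\rho,\qquad K^{-C}\le\hat x_0^2\le3\tau x_1^2\rho.\tag{8}$$
So all swaps push atom $0$ towards $e_1$, regardless of the signs in the signal.

**The batch.** Let $\nu_s$, $\nu_e$ and $\nu_c$ be the fractions of swaps, of irregular signals, and of regular signals with $0\in I=\hat I$. Let $f$ be the fraction with $\hat I\neq I$. By Lemma 6, $\mathbb Ef\le e^{-(1-\eta/4)\Lambda}$. Put $t=e^{-(1+\eta/2)\Lambda}$. By Theorem 10(d), except with the stated probability,
$$\nu_s\ge q/2,\qquad\nu_e\le9t,\qquad\nu_c\le2\underline\pi+3t,\qquad f\le5e^{-(1-\eta/4)\Lambda},$$
and the conclusion of Lemma 8(a) holds.

Let $G_0=Ge_0$ and $\bar\rho=\operatorname{avg}(x_1^2\rho\,\mathbb 1_{\rm swap})\ge q/K^C$. Since $\delta\underline\pi\le t$ and $t=qe^{-\eta\Lambda/4}$, (8) yields
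$$\langle G_0,e_1\rangle\ge\bar\rho/2-\tilde O(\delta\nu_c+\nu_e)\ge\bar\rho/3,$$
$$B_{00}\le3\tau\bar\rho+\tilde O(\nu_c+\nu_e)\le4\tau\bar\rho+K^C\underline\pi.$$
Therefore
$$\frac{\langle G_0,e_1\rangle}{B_{00}}\ge2D,\qquad D:=\min\Big\{\frac1{48\tau},\ \frac q{K^C\underline\pi}\Big\}.\tag{9}$$

**The update.** We check the hypotheses of Lemma 8(b) with $h=K^C$. The fraction $\nu$ of signals with $\hat x_0\ne0$ is at most $\nu_s+\nu_c+\nu_e\le2\nu_s+\nu_c$. Hence $B_{00}\ge\nu/K^C$, and $\nu$ lies below any fixed negative power of $K$. Moreover,
$$B_{FF}=\operatorname{avg}(x_Fx_F^*)+\tilde O(\delta+f+\nu_e)\succeq\mathbb I/(4K).$$
If $\hat I=I$, then either $\hat x=0$ or $\|r\|\le\|Zx\|$, so $G=\tilde O(\delta+f)$. For both algorithms Lemma 8 gives
$$\bar\psi_0=\psi_0+G_0/B_{00}+\tilde O(\delta+f),\qquad\bar\Psi_F=\Phi_F+\tilde O(\delta+f).\tag{10}$$
These errors are at most $1/K$. They are also at most $D/2$, because
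$$\delta\le e^{-3\eta\Lambda/4}q/\underline\pi\qquad\text{and}\qquad f\le5e^{-\eta\Lambda/2}q/\underline\pi,$$
where the second bound uses $\underline\pi\le e^{-\eta\Lambda}$. So (9) gives $\langle\bar\psi_0,e_1\rangle\ge D$.

A residual is orthogonal to the atoms it uses, so $\langle G_0,\psi_0\rangle=0$. As $G_0/B_{00}=\tilde O(1)$, (10) gives $|\langle\bar\psi_0,e_0\rangle|\le2$. The angle $\vartheta$ between $\hat\psi_0$ and the line $\mathbb R\phi_0$ thus satisfies
$$\tan\vartheta\ge D/2\ge3z/\eta,\qquad z:=\min\{\delta_\flat,1\}.$$
A unit vector within distance $z\le1$ of $\pm\phi_0$ has $\tan\vartheta\le2z$. This proves (a).

If $\delta_\flat\ge1$, then $|\langle\hat\psi_0,\phi_0\rangle|\le\eta/3$. By (10), all other output atoms have inner product $O(\mu)$ with $\phi_0$. This proves (b). ∎

### Proof of Theorem 5

The frequent atoms will form groups whose sums are tiny and point in almost the same direction $u$. This direction acts as a ghost atom that occurs more often than $\phi_0$ and takes its place. We choose a large constant $C_*\ge10$ first, and then $S$ large.

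**The dictionary.** Take mutually orthogonal spaces $V_1,\dots,V_R$ of dimension $S-1$, and orthonormal vectors $u,v$ orthogonal to all of them. The total dimension is $K-R+1<K$. Let $Q_i$ project onto $V_i$ and put $Q=\sum_iQ_i$.

In $V_i$ choose a regular simplex of unit vectors $s_{i1},\dots,s_{iS}$. These sum to zero and have inner products $-1/(S-1)$. With $b=K^{-3}$, define
$$u_i=\cos(ib)\,u+\sin(ib)\,v,\qquad\phi_{ij}=\sqrt{1-b^2}\,s_{ij}+bu_i,\qquad\phi_0=S^{-1}u+\sqrt{1-S^{-2}}\,v.$$
Then $\mu(\Phi)\le1/(S-1)$, $\|\Phi\|^2\le3$ and all $\pi_k\le1/R$, which gives admissibility.

Let $\delta_F$ be the distance between $\Psi_F$ and $\Phi_F$ for uniform supports on $F$. Set
$$\mathcal T=\big\{\Psi:\ \delta_F\le K^{-C_*},\ \ \alpha:=\langle\psi_0,u\rangle\ge1/(2S),\ \ \|Q\psi_0\|\le S^{-3}\big\}.$$
This set contains a neighbourhood of $\Phi$. Fix $\Psi\in\mathcal T$, and note that $Sb$ and $Rb$ are at most $S^{-6}$.

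**Thresholding.** Let $0\notin I$ and put $\xi_i=\sum_jx_{ij}$. Then
$$\langle\psi_{ij},y\rangle=\frac{Sx_{ij}-\xi_i}{S-1}+O(Sb),\qquad|\langle\psi_0,y\rangle|\le S^{-2}+Sb.\tag{11}$$
Call the signal a *ghost of type $i$* if $|\xi_i|=S$, in which case $y=\pm Sb\,u_i$. If it is not a ghost, all $S$ present atoms have correlation at least $1/(S-1)-O(Sb)$ in absolute value. So atom $0$ is not selected.

Call a signal *ordinary* if $0\notin I$ and $I$ contains fewer than $S/3$ atoms of each group. By (11), it has $\hat I=I$. The Gram matrix of its simplex vertices has eigenvalues at least $2/3$. Hence the cut-off is inactive, $\hat x=x+\tilde O(\delta_F)$ and $r=\tilde O(\delta_F)$. By a union bound, a signal fails to be ordinary with probability at most $\underline\pi+R\,2^SR^{-S/3}$.

**Ghosts.** The value $|\langle\psi_k,u_i\rangle|$ is at least $1/(4S)$ for $k=0$. It is within $\delta_F$ of $b$ for atoms of group $i$, and at most $b\cos b+\delta_F<b-\delta_F$ for all other atoms. So a ghost of type $i$ has $\hat I=\{0\}\cup T$, where $T$ consists of $S-1$ atoms of group $i$.

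The corresponding simplex vertices form a matrix with range $V_i$ and smallest singular value $(S-1)^{-1/2}$. The matrix $\Psi_T$ differs from it by $O(\sqrt S\,b)$. Therefore $\|\Psi_T^\dagger\|\le2\sqrt S$, and the projection onto the range of $\Psi_T$ is $P_T=Q_i+O(Sb)$. Least squares gives
$$\hat x_0=\frac{\langle(\mathbb I-P_T)y,\psi_0\rangle}{\|(\mathbb I-P_T)\psi_0\|^2}=\pm Sb\,\big(\alpha+O(S^{-6})\big),$$
$$\|\hat x_T\|\le2\sqrt S\,\|P_T(y-\hat x_0\psi_0)\|=Sb\cdot O(S^{-5/2}).$$
Since $\|y\|=Sb$, the cut-off is inactive. Using $r+\hat x_0\psi_0=(\mathbb I-P_T)y+\hat x_0P_T\psi_0$ and $\alpha\ge1/(2S)$, we get
$$\hat x_0(r+\hat x_0\psi_0)=(Sb)^2\alpha\,\big[u+\alpha Q_i\psi_0+O(S^{-5})\big],\qquad\hat x_0^2=(Sb\alpha)^2\big[1+O(S^{-5})\big].\tag{12}$$

**The batch.** Each type of ghost has probability $q/R$, where
$$q=(1-\underline\pi)\,R\,2^{1-S}\binom{RS}S^{-1}\ge(2eR)^{-S}.$$
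Put $t=(6R)^{-S}$. Since $\log K=O(\sqrt S)$, the ratio $t/q\le(e/3)^S$ lies below any fixed negative power of $K$. By Theorem 10(d), except with the stated probability, the conclusion of Lemma 8(a) holds and:

- the fraction $\nu_i$ of ghosts of type $i$ lies in $[q/(2R),3q/R]$ for all $i$;
- the fraction of signals with $0\in I$ is at most $5t$;
- the fraction $f$ of non-ordinary signals is at most $5t+2R\,2^SR^{-S/3}$, which lies below any fixed negative power of $K$.

**The rare atom.** Only ghosts and signals with $0\in I$ use atom $0$. The latter contribute $\tilde O(t)$ to $G_0$ and $B_{00}$, which is negligible. Averaging (12) gives
$$\psi_0+\frac{G_0}{B_{00}}=\frac1\alpha\Big[u+\alpha\frac{\sum_i\nu_iQ_i\psi_0}{\sum_i\nu_i}+O(S^{-5})\Big]=\frac1\alpha\big[u+O(S^{-5})\big].$$
In the last step we used that the $V_i$ are orthogonal, so the middle term has norm at most $6\|Q\psi_0\|/R\le6S^{-5}$.

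The fraction $\nu$ of signals using atom $0$ satisfies $\nu\le\min\{4q,f\}$. We also have $B_{00}\ge q/K^C$, $B_{FF}\succeq\mathbb I/(4K)$ and $G=\tilde O(\delta_F+f)$. So Lemma 8(b) applies. For both algorithms it gives $\bar\psi_0=\alpha^{-1}[u+O(S^{-5})]$, and hence
$$\hat\psi_0=u+O(S^{-5}).\tag{13}$$

**The frequent atoms.** By (3), $\bar\Psi_F$ is the update of $\Psi_F$ computed from the pairs $(y-\hat x_0\psi',\hat x_F)$. Here $\psi'=\bar\psi_0$ for MOD and $\psi'=\psi_0$ for ODL, so all these pairs are $\tilde O(1)$.

Replace every signal with $0\in I$ by an independent signal with uniform support in $F$. This produces an i.i.d. batch from the uniform model on $F$. Our pairs agree with its oracle pairs, as defined before Lemma 7, for all ordinary signals. Lemma 7 applies because $\log K=O(\sqrt S)$. It bounds the new value of $\delta_F$ by
$$\delta_F/2+\tilde O(f)\le K^{-C_*}.$$
Together with (13), this shows $\hat\Psi\in\mathcal T$. Finally, $\langle u,\phi_0\rangle=1/S$ and $|\langle\phi_{ij},\phi_0\rangle|\le b$ give the bound $2/S$. ∎

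## 5 Discussion

For MOD and ODL with thresholding, the worst-case limits on rarity, accuracy and useful batch size are governed by one exponent. By Theorem 5, the loss of an atom can persist. If the batch sizes are large and grow so that the failure probabilities are summable, then with high probability it lasts for all iterations.

Several questions remain. The bound $(6R)^{-S}$ in Theorem 5 is at least $e^{-(4+o(1))\Lambda}$, and it equals $e^{-(2+o(1))\Lambda}$ when $\log S=o(\log R)$. We do not know whether permanent loss already occurs at $e^{-\Lambda}$. Our estimates ignore fixed powers of $K$, so they do not determine the attainable accuracy for uniform supports. They also concern the worst dictionary with given $\mu$ and $\lambda$, and a typical one may do better. Finally, Lemma 7 allows arbitrary errors in the estimated supports, so it may help to find the corresponding exponent for Orthogonal Matching Pursuit.

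## Appendix A. Proofs of the four lemmas

**Lemma 6 (Thresholding).** For every $\eta>0$ there is $\theta>0$ such that, in any $(\mu,\lambda)$-admissible model with $\mu\le\theta$ and $\delta\le\theta\sqrt\mu$,
$$\mathbb P(\hat I\ne I)\le4K^2e^{-(1-\eta)\Lambda}.$$

*Proof.* If $\hat I\ne I$, there are $i\in I$, $k\notin I$ and signs $s=\sigma_i$ and $s'$ with $\langle s'\psi_k-s\psi_i,y\rangle\ge0$. Fix one of the at most $4K^2$ choices of $(i,k,s,s')$. Write $s'\psi_k-s\psi_i=v+z$, where $v=s'\phi_k-s\phi_i$. Then $\|v\|^2\le2+2\mu$ and $\|z\|\le2\theta\sqrt\mu$. Atom $i$ contributes
$$x_i\langle v+z,\phi_i\rangle\le-(1-3\theta)c_{\min}.$$

Let $T=\{j:|\langle z,\phi_j\rangle|>4\theta\mu\}$. By Gershgorin's theorem,
$$16\theta^2\mu^2|T|\le\sum_{j\in T}\langle z,\phi_j\rangle^2\le4\theta^2\mu(1+\mu|T|).$$
Hence $\mu|T|\le1/3$, and Cauchy–Schwarz gives $\sum_{j\in T}|\langle z,\phi_j\rangle|\le2\theta$.

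Put $h_i=h_k=0$, and $h_j=\langle v,\phi_j\rangle+\langle z,\phi_j\rangle\mathbb 1_{j\notin T}$ otherwise. The failure implies $\sum_jh_jx_j\ge(1-C\theta)c_{\min}$, while
$$|h_j|\le2\mu(1+2\theta),\qquad\sum_j\pi_jh_j^2\le\lambda(\|v\|+\|z\|)^2\le2\lambda(1+C\theta).$$
By Lemma 11(c) and (a), this has probability at most $e^{-(1-C\theta)\Lambda}$. ∎

As in [15, 14], we next compare the algorithm with an oracle. The *oracle pair* of a signal is $(y,x^\circ)$, where $x^\circ$ is the result of step 2 of Algorithm 1 with the true support. The point of the next lemma is that its conditions on $\Phi$ involve neither $\underline\pi$ nor a target accuracy.

**Lemma 7 (Contraction with corrupted pairs).** There are $\theta_0>0$ and $C$ such that the following holds whenever
$$\max\{\mu(\Phi),\|\Phi D_{\sqrt\pi}\|^2,\delta^2\}\le\theta_0/\log K.$$
Except with probability $K^C\exp(-N\underline\pi/K^C)$, the batch has this property. Let $(y_n',\hat x_n)$ be any pairs of vectors of norm at most $h$, where $h\ge1$, that equal the oracle pairs for all but $fN$ indices. If $\zeta:=K^Ch^2f/\underline\pi\le1$, then the MOD and ODL updates from these pairs are well defined and satisfy
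$$\delta(\hat\Psi,\Phi)\le\delta/2+\zeta .$$

*Proof.* We use the norms $[\![\cdot]\!]$ and $\|\cdot\|_W$ of Lemma 12, and put $\lambda=\|\Phi D_{\sqrt\pi}\|^2\ge1/K$. Here $o(1)$ denotes a quantity that tends to zero with $\theta_0$.

*Good supports.* Let $\Gamma=C_1\delta\sqrt{\log K}$ and
$$\mathcal G=\{I:\ \|\Phi_I^*\Phi_I-\mathbb I\|\le1/4,\ \|Z_I\|\le\Gamma\}.$$
Then $\Gamma=o(1)$ and $\sqrt\lambda\,\Gamma=o(1)\delta$. We claim that for any given $C_0$, with $C_1$ large and then $\theta_0$ small,
$$\mathbb P(k\in I,\ I\notin\mathcal G)\le\pi_kK^{-C_0}\quad\text{for all }k.\tag{14}$$
Indeed, if $k\in I$ and $I\notin\mathcal G$, then $I'=I\setminus\{k\}$ satisfies at least one of
$$\|\Phi_{I'}^*\Phi_{I'}-\mathbb I\|>\tfrac18,\qquad\|\phi_k^*\Phi_{I'}\|>\tfrac18,\qquad\|Z_{I'}\|>\Gamma/2.$$
These events are increasing and do not involve index $k$. By Theorem 10(a), conditioning on $k\in I$ does not raise their probabilities. Theorem 10(b) bounds the first by $K^{-C_0}/3$, and Theorem 10(c) does the same for the other two. This proves (14).

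For $I\in\mathcal G$, the smallest singular value of $\Psi_I$ is at least $0.8$. Hence $x^\circ=x-Ux$, where $U$ is $\Psi_I^\dagger Z_I$ padded with zeros and $\|U\|\le2\Gamma$.

*The main terms.* Put
$$\tilde x=x^\circ\mathbb 1_{I\in\mathcal G},\qquad A=\operatorname{avg}\big((x-\tilde x)\tilde x^*\big),\qquad\tilde B=\operatorname{avg}(\tilde x\tilde x^*).$$
The matrix $\mathbb E[xx^*\mid I]$ is the coordinate projection $\Pi_I$. Therefore
$$\mathbb EA=\mathbb E[\mathbb 1_{\mathcal G}\,U(\Pi_I-U)^*],\qquad\mathbb E\tilde B-D_\pi=\mathbb E[\mathbb 1_{\mathcal G}(UU^*-U-U^*)]-\mathbb E[\mathbb 1_{\mathcal G^c}\Pi_I].$$
The two expressions in $U$ have norms at most $3\Gamma$ and $5\Gamma$, so Lemma 12(d) applies to them. The last term is controlled by (14).

Entry $(j,k)$ of a summand is bounded by $K^C\Gamma\mathbb 1_{k\in I}$ for $A$, and by $K^C\mathbb 1_{k\in I}$ for $\tilde B$. By Bernstein's inequality, except with the stated probability, all entries are within $\Gamma\pi_k/(3K^3)$ and $\pi_k/(3K^3)$ of their respective means. Lemma 12(c) then gives
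$$[\![AD_\pi^{-1}]\!]\le16\Gamma,\qquad[\![\tilde BD_\pi^{-1}-\mathbb I]\!]\le25\Gamma+2/K.$$
By (14) and Theorem 10(d), we may also assume that for every $k$ the fraction $f_k$ of signals with $k\in I$ and $I\notin\mathcal G$ is at most $3\pi_kK^{-C_0}$. The rest of the proof is deterministic.

*The remainders.* Write
$$H=\operatorname{avg}\big((y'-\Phi\hat x)\hat x^*\big)=\Phi A+H',\qquad B=\tilde B+B'.$$
Only corrupted pairs and supports outside $\mathcal G$ contribute to $H'$ and $B'$. However badly a support is conditioned, either $x^\circ=0$ or
$$\|y-\Phi x^\circ\|\le\|y-\Psi x^\circ\|+\|Zx^\circ\|\le\|Zx\|+\|Zx^\circ\|=\tilde O(\delta).$$
So, for a constant $C_2$ independent of $C_0$ and $C_1$,
$$\|H'e_k\|\le K^{C_2}(\delta f_k+h^2f),\qquad\|B'e_k\|\le K^{C_2}(f_k+h^2f).$$
Take $C_0=C_2+4$, and let the exponent in $\zeta$ be at least $C_2+4$. Put $V=BD_\pi^{-1}-\mathbb I$. By Lemma 12(c),
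$$\|H'D_\pi^{-1}\|_W\le(\delta+\zeta)/K,\qquad[\![V]\!]=o(1).$$

*The update.* By a Neumann series, $\mathbb I+V$ and $\mathbb I+\operatorname{diag}V$ have inverses with $[\![\cdot]\!]$-norm at most $2$. In particular $B$ is invertible. Since $G=H-ZB$, (3) becomes
$$\bar\Psi-\Phi=HD_\pi^{-1}(\mathbb I+V)^{-1}\qquad\text{(MOD)},$$
$$\bar\Psi-\Phi=(HD_\pi^{-1}-Z\operatorname{off}V)(\mathbb I+\operatorname{diag}V)^{-1}\qquad\text{(ODL)}.$$
In both cases $\bar\Psi=\Phi(\mathbb I+A_1)+E_1$, with $[\![A_1]\!]\le32\Gamma$ and $\|E_1\|_W\le o(1)\delta+2\zeta/K$. By Lemma 12(a) and (b),
$$\|\Phi\operatorname{off}A_1\|_W\le64\sqrt{2\lambda}\,\Gamma=o(1)\delta.$$

*Normalisation.* Divide column $k$ of $\bar\Psi$ by $1+(A_1)_{kk}\ge1/2$. This leaves the output unchanged and gives a matrix $\Phi+E$ with
$$\epsilon:=\|E\|_W\le o(1)\delta+4\zeta/K\le1/2.$$
Its column norms are within $\epsilon$ of $1$. Their reciprocals are thus at most $2$ and within $2\epsilon$ of $1$. Since $\|\Phi\|_W=1$, we conclude that $\delta(\hat\Psi,\Phi)\le4\epsilon\le\delta/2+\zeta$. ∎

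The next lemma shows that MOD and ODL treat a rarely used atom in almost the same way.

**Lemma 8 (One rare atom).** Consider the model with one rare atom.

(a) Except with probability $K^C\exp(-N/K^C)$, we have $\operatorname{avg}(x_Fx_F^*)\succeq\mathbb I/(2K)$.

(b) Let $\nu$ be the fraction of signals with $\hat x_0\ne0$. Suppose that, for some $h\ge1$, we have $\|\hat x_n\|^2\le h$ for all $n$, $B_{FF}\succeq\mathbb I/h$, $B_{00}\ge\nu/h$ and $0<\nu\le1/(2h^4)$. Then $B$ is invertible, and for both algorithms $\Delta=\bar\Psi-\Psi$ satisfies
$$\|\Delta_F\|\le4h^3\|G\|,\qquad\|\Delta_0-G_0/B_{00}\|\le4h^5\|G\|.$$

*Proof.* (a) The mean is diagonal with entries at least $1/K$. Apply Hoeffding's inequality to each entry, with deviation $1/(2K^2)$.

(b) We have $\|B_{F0}\|\le h\nu$, so $\|B_{F0}\|/B_{00}\le h^2$. The Schur complement satisfies
$$\Sigma=B_{FF}-B_{F0}B_{0F}/B_{00}\succeq(1/h-h^3\nu)\,\mathbb I\succeq\mathbb I/(2h).$$
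Hence $B$ is invertible. For ODL the bounds follow directly from (3). For MOD, the equation $\Delta B=G$ gives
$$\Delta_F\Sigma=G_F-G_0B_{0F}/B_{00},\qquad\Delta_0-G_0/B_{00}=-\Delta_FB_{F0}/B_{00},$$
and the bounds follow. ∎

**Lemma 9 (Frequency of swaps).** In the setting of the proof of Theorem 3,
$$\mathbb P(\text{irregular})\le3e^{-3\Lambda/2}\le q\qquad\text{and}\qquad\mathbb P(\mathcal E)\ge2q.$$

*Proof.* By (6), $\sum_{j\in J}\pi_j\le w$. Lemma 11(c) and (a) give $\mathbb P(|\xi|>3a/2)\le2e^{-3\Lambda/2}$. Theorem 10(c), applied to the indicator row vector of $J$, gives
$$\mathbb P(\ell>\tau/\mu^2)\le2K(e\lambda/\tau)^{\tau/\mu^2}\le2K\lambda^{1/\mu}\le2Ke^{-2\Lambda}\le e^{-3\Lambda/2}.$$
Here we used Lemma 11(b) and $\operatorname{arsinh}(\mu/\lambda)\le\log(1/\lambda)$. This proves the first claim.

For the second claim, we pass to independent sampling. Write $(n)_j$ for the falling factorial. If $T\subseteq J\cup\{1\}$ has $j$ elements, then by (6)
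$$\mathbb P\big(I\cap(J\cup\{1\})=T\ \big|\ 0\notin I\big)=\frac{(S)_j\,(K-1-S)_{M+1-j}}{(K-1)_{M+1}}\ge\tfrac12p^j(1-p)^{M+1-j}.$$
Let $\xi'$ be the version of $\xi$ in which each index of $J$ is present independently with probability $p$. Then
$$\mathbb P(\mathcal E)\ge\frac p8\;\mathbb P\big(c\le(1+\tau)c_{\min}\big)\;\mathbb P\big(|\xi'-(1+3\tau)a|\le\tau a\big).\tag{15}$$

We bound the last factor by Cramér's change of measure. Let
$$\Xi(s)=\log\mathbb Ee^{s\xi'}=M\log(1+pg(s)),$$
and define $s_1$ by $wg'(s_1)=2a$. Since $\cosh z-1\le\sinh z$ for $z\ge0$, we have $c_{\min}g\le g'$. So for $0\le s\le s_1$,
$$wg(s)\le1/\mu\qquad\text{and}\qquad pg(s)\le2\lambda\mu\le\tau.$$
By (6), $\Xi'(s_1)\ge2a(1-2\tau)/(1+\tau)$. Hence there is $s\in(0,s_1)$ with $\Xi'(s)=(1+3\tau)a$.

Under the measure with density $e^{s\xi'-\Xi(s)}$, the variable $\xi'$ has mean $(1+3\tau)a$ and variance
$$\Xi''(s)\le wg''(s)\le w+c_{\max}^2/\mu=O(\lambda+\mu)\,a^2\le(\tau a)^2/2.$$
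Moreover $\Xi(s)\ge(1-3\tau)wg(s)$. Chebyshev's inequality and Lemma 11(a) give
$$\mathbb P\big(|\xi'-(1+3\tau)a|\le\tau a\big)\ge\tfrac12e^{\Xi(s)-(1+4\tau)as}\ge\tfrac12e^{-\mathcal L((1+4\tau)a,\,(1-3\tau)w)}\ge\tfrac12e^{-(1+12\tau)\Lambda}.$$
The middle factor in (15) is a positive constant depending only on $\eta$ and the law of $c$. Since $p\ge1/K$ and $12\tau<\eta/4$, the claim follows from (4). ∎

## Appendix B. Technical results

### B.1 Known probability bounds

**Theorem 10.** Let $I$ be as in Definition 1.

(a) The indicators $\mathbb 1_{k\in I}$ are negatively associated [7, 5]. That is, increasing functions $f_1,f_2$ of disjoint sets of indicators satisfy $\mathbb Ef_1f_2\le\mathbb Ef_1\,\mathbb Ef_2$.

(b) In a $(\mu,\lambda)$-admissible model, for $z\ge4e^2\lambda$,
$$\mathbb P\big(\|\Phi_I^*\Phi_I-\mathbb I\|\ge z\big)\le216K\exp\Big(-\min\Big\{\frac{z^2}{8e^2\lambda},\frac z{2\mu}\Big\}\Big).$$

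(c) If the $K$ columns of $V$ have norm at most $\epsilon$, then for $t>0$,
$$\mathbb P(\|V_I\|^2\ge t)\le2K\big(2e\|VD_{\sqrt\pi}\|^2/t\big)^{t/\epsilon^2}.$$

(d) The frequency $\nu$ of an event of probability $q$ in $N$ independent trials satisfies $\mathbb P(\nu\le q/2)\le e^{-Nq/8}$ and $\mathbb P(\nu\ge2q+3t)\le e^{-Nt}$.

Part (b) follows from [12, Corollary 4]. Part (c) is the matrix Chernoff inequality [17] combined with [12, Lemma 7]. In both we inserted the bound $p_k\le\frac65\pi_k\le2\pi_k$ from [13]; see also [14, Theorem 15(a)]. Part (d) follows from the scalar Chernoff and Bernstein inequalities.

### B.2 The critical exponent

**Lemma 11.**

(a) For $0<t\le t'$ we have $\mathcal L(ta,t'w)\ge(t^2/t')\,\mathcal L(a,w)$. For $t\ge t'>0$ the reverse inequality holds. For $t\ge1$ we have $\mathcal L(ta,w)\ge t\,\mathcal L(a,w)$.

(b) The exponent satisfies
$$\frac1{C\max\{\mu,\lambda\}}\le\Lambda\le\min\Big\{\frac{c_{\min}^2}{4\lambda},\frac{\operatorname{arsinh}(\mu/\lambda)}{2\mu}\Big\}.$$

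(c) If $|h_j|\le h$ and $\sum_j\pi_jh_j^2\le v$, then for $z>0$,
$$\mathbb P\Big(\sum_jh_jx_j\ge z\Big)\le e^{-\mathcal L(z/h,\,v/h^2)}.$$

*Proof.* The power series of $g$ shows that $g(ts)\le t^2g(s)$ for $|t|\le1$ and that $g(s)\ge s^2/2$. It also gives $g(s)\le s^2$ for $0\le s\le1/c_{\max}$.

(a) For the first claim, replace $s$ by $(t/t')s$ in the supremum. The second is the first with the factors $1/t$ and $1/t'$. The third follows from $tas-wg(s)\ge t\,(as-wg(s))$.

(b) For the lower bound take $s=\epsilon\mu/\max\{\mu,\lambda\}$ with $\epsilon=\min\{c_{\min}/2,1/c_{\max}\}$. The first upper bound follows from $g(s)\ge s^2/2$. For the second, the maximiser satisfies
$$c_{\min}\mu/\lambda=g'(s)\ge c_{\min}\sinh(c_{\min}s),$$
and $\Lambda\le c_{\min}s/(2\mu)$.

(c) This is Bennett's argument under negative association; compare [4]. We average over signs and coefficients first and then use Theorem 10(a):
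$$\mathbb E\exp\Big(\frac sh\sum_jh_jx_j\Big)=\mathbb E\prod_j\big(1+\mathbb 1_{j\in I}\,g(sh_j/h)\big)\le\exp\Big(\sum_j\pi_j\,g(sh_j/h)\Big)\le e^{vg(s)/h^2}.$$
Markov's inequality finishes the proof. ∎

### B.3 Two weighted norms

Let $W=(D_\pi+K^{-2}\mathbb I)^{1/2}$. The added term $K^{-2}$ is what reduces the loss $\underline\pi^{-3/2}$ in [14] to $\underline\pi^{-1}$. For a $K\times K$ matrix $A$ and a matrix $E$ with $K$ columns, define
$$[\![A]\!]=\|W^{-1}AW\|+\max_k\|W^{-1}\mathbb I_{k^c}Ae_k\|,\qquad\|E\|_W=\max\{\|EW\|,\ \max_k\|Ee_k\|\}.$$

**Lemma 12.** Let $\lambda=\|\Phi D_{\sqrt\pi}\|^2$.

(a) We have $[\![AA']\!]\le[\![A]\!]\,[\![A']\!]$ and $\|EA\|_W\le\|E\|_W[\![A]\!]$. Also $[\![\operatorname{diag}A]\!]=\max_k|A_{kk}|\le[\![A]\!]$.

(b) We have $\delta\le\|Z\|_W\le2\delta$. If $A$ has zero diagonal, then $\|\Phi A\|_W\le\sqrt{2\lambda}\,[\![A]\!]$.

(c) We have $[\![A]\!]\le3K^2\max_{j,k}|A_{jk}|$ and $\|E\|_W\le K\max_k\|Ee_k\|$.

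(d) If $A(I)$ is supported on $I\times I$ and $\|A(I)\|\le\gamma$ for all $I$, then $[\![\mathbb E[A(I)]D_\pi^{-1}]\!]\le5\gamma$.

*Proof.* (a) Note that $|A_{kk}|\le\|W^{-1}AW\|$. Split column $k$ of the right-hand factor into its $k$-th entry and the rest, and insert $WW^{-1}$ before the rest. This gives the column bounds. The operator norm bounds follow by inserting $WW^{-1}$ between the factors.

(b) We have $\|ZW\|^2\le\delta^2+\delta^2/K$ and $\|\Phi W\|^2\le\lambda+1/K\le2\lambda$. For zero-diagonal $A$, use $\Phi Ae_k=\Phi W\cdot W^{-1}\mathbb I_{k^c}Ae_k$.

(c) This follows from $\|W^{-1}\|\le K$, $\|W\|\le\sqrt2$ and the Frobenius bound on the operator norm.

(d) We use Cauchy–Schwarz in a similar way to [14, Appendix B]. Put $\bar A=\mathbb EA(I)$. For all $u,v$,
$$|u^*\bar Av|\le\gamma\,\mathbb E\big[\|u_I\|\|v_I\|\big]\le\gamma\|D_{\sqrt\pi}u\|\|D_{\sqrt\pi}v\|.$$
In particular, the diagonal of $\bar AD_\pi^{-1}$ is bounded by $\gamma$. By Theorem 10(a), $\mathbb P(j,k\in I)\le\pi_j\pi_k$ for $j\ne k$. So if $u_k=0$, then
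$$|u^*\bar Ae_k|\le\gamma\,\mathbb E\big[\|u_I\|\mathbb 1_{k\in I}\big]\le\gamma\pi_k\|D_{\sqrt\pi}u\|.$$
Let $A'=W^{-1}\operatorname{off}(\bar A)D_\pi^{-1}$. The two displays show that $\|A'D_{\sqrt\pi}\|\le2\gamma$ and that each column of $A'$ has norm at most $\gamma$. Therefore
$$\|A'W\|^2\le\|A'D_{\sqrt\pi}\|^2+K^{-2}\|A'\|^2\le4\gamma^2+\gamma^2/K\le9\gamma^2.$$
Adding the diagonal, off-diagonal and column bounds gives $\gamma+3\gamma+\gamma=5\gamma$. ∎

## References

[1] A. Agarwal, A. Anandkumar, P. Jain and P. Netrapalli. Learning sparsely used overcomplete dictionaries via alternating minimization. *SIAM J. Optim.* 26, 2016.

[2] M. Aharon, M. Elad and A. Bruckstein. K-SVD: An algorithm for designing overcomplete dictionaries for sparse representation. *IEEE Trans. Signal Process.* 54, 2006.

[3] S. Arora, R. Ge, T. Ma and A. Moitra. Simple, efficient, and neural algorithms for sparse coding. *COLT*, 2015.

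[4] P. Bertail and S. Clémençon. Bernstein-type exponential inequalities in survey sampling: Conditional Poisson sampling schemes. *Bernoulli* 25, 2019.

[5] P. Brändén and J. Jonasson. Negative dependence in sampling. *Scand. J. Stat.* 39, 2012.

[6] K. Engan, S. Aase and J. Husøy. Method of optimal directions for frame design. *ICASSP*, 1999.

[7] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.* 11, 1983.

[8] J. Mairal, F. Bach, J. Ponce and G. Sapiro. Online learning for matrix factorization and sparse coding. *J. Mach. Learn. Res.* 11, 2010.

[9] M. C. Pali and K. Schnass. Dictionary learning – from local towards global and adaptive. arXiv:1804.07101.

[10] K. Peng, J. Kleinberg and N. Garg. A testable theory of atomic features. arXiv:2610.05794.

[11] S. Rambhatla, X. Li and J. Haupt. NOODL: Provable online dictionary learning and sparse coding. *ICLR*, 2019.

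[12] S. Ruetz and K. Schnass. Submatrices with non-uniformly selected random supports and insights into sparse approximation. arXiv:2012.02082.

[13] S. Ruetz and K. Schnass. Non-asymptotic bounds for inclusion probabilities in rejective sampling. Preprint, 2022.

[14] S. Ruetz and K. Schnass. Convergence of alternating minimisation algorithms for dictionary learning. arXiv:2304.01768.

[15] K. Schnass. Convergence radius and sample complexity of ITKM algorithms for dictionary learning. arXiv:1503.07027.

[16] K. Schnass and P. Vandergheynst. Average performance analysis for thresholding. *IEEE Signal Process. Lett.* 14, 2007.

[17] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
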